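# A NOTE ON THE MAXIMALITY OF A SINGLE ε-SUBDIFFERENTIAL

Claude

*Autonomous unpublished manuscript*

The ε-subdifferential of a convex function is monotone up to an error of 2ε. This note asks when, for one fixed ε > 0, it is maximal among the relations with this property.

For ε = 0, maximality holds for every proper lower semi-continuous convex function on a Banach space. This is Rockafellar's theorem [11], which Borwein [4] deduced from formulae for ε-subgradients. For ε > 0 we prove that such a function, if its rank is finite and at least two, has a maximal ε-subdifferential exactly when it is quadratic. The same holds in infinite dimensions if the function and its conjugate are everywhere finite and the space is either Asplund or separable with the Radon–Nikodým property. There are, however, non-quadratic examples on the line and on every infinite-dimensional Banach space.

As an application we show that a differentiable convex function on $\mathbb R^n$, of rank at least two, is quadratic as soon as its Bregman distance is symmetric at one positive level.

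**1. Preliminaries.** Unless more is assumed, $X$ is a real Hausdorff locally convex space, $f$ is a proper lower semi-continuous convex function on $X$ with conjugate $f^*$, and $\varepsilon>0$ is fixed. We put $C=\operatorname{dom}f$, $C^*=\operatorname{dom}f^*$ and

$$F(x,y)=f(x)+f^*(y)-\langle x,y\rangle\ge 0\qquad(x\in X,\ y\in X^*).\tag{1}$$

We identify $\partial_\varepsilon f$ with its graph $\{F\le\varepsilon\}$, and $\partial f$ with $\{F=0\}$. For $x\in C$ the support function of $\partial_\varepsilon f(x)$ is, by [15, Theorem 2.4.11],

$$f'_\varepsilon(x;h)=\inf_{t>0}\frac{f(x+th)-f(x)+\varepsilon}{t}.\tag{2}$$

For $x,u\in C$ and $y,v\in C^*$ we have the identity

$$\langle u-x,y-v\rangle=F(x,y)+F(u,v)-F(x,v)-F(u,y).\tag{3}$$

A subset of $X\times X^*$ is *δ-monotone* [13] if $\langle x-u,y-v\rangle\ge-\delta$ for any two of its elements $(x,y)$, $(u,v)$. By (3), $\partial_\varepsilon f$ is 2ε-monotone. We call it *maximal* if no larger set is 2ε-monotone. This means that whenever $F(x,y)>\varepsilon$ there is a pair $(u,v)$ with

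$$F(u,v)\le\varepsilon,\qquad\langle u-x,y-v\rangle>2\varepsilon.\tag{4}$$

Translating $f$, or adding a continuous affine function, does not affect maximality.

Let $L$ be the span of $C-C$, and let $N$ consist of those $h$ for which $\langle h,\cdot\rangle$ is constant on $C^*$. Then $N\subset L$ is the space of directions in which $f$ is affine. As in [10, §8], the *rank* of $f$ is $\dim L/N$. We call $f$ *quadratic* if $C$ is an affine subspace and $f$ is a polynomial of degree at most two on each line in $C$. Functions of rank zero are quadratic.

When $X$ is a Banach space, $f$ and $f^*$ are continuous on the interiors of their domains. If $f\le M$ on the ball of radius $r$ about $x$, then

$$F(x,v)\ge f(x)-M+r\|v\|\qquad(v\in X^*).\tag{5}$$

The same estimate holds with the roles of $f$ and $f^*$ exchanged.

**2. The main result.** We first give two sufficient conditions for maximality and one necessary condition.

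PROPOSITION 1. *If $f$ is quadratic, then $\partial_\varepsilon f$ is maximal.*

*Proof.* Let $(x,y)$ be a pair for which (4) has no solution. By (2),

$$f'_\varepsilon(u;x-u)\le2\varepsilon+\langle x-u,y\rangle\qquad(u\in C).\tag{6}$$

In particular $u+t(x-u)\in C$ for some $t>0$. Since $C$ is affine, $x\in C$.

For $h\in C-x$ write $f(x+th)=f(x)+bt+ct^2$. Taking $u=x+th$ in (6), with $t>0$, gives

$$\langle h,y\rangle\le b+2ct+2\varepsilon/t-2\sqrt{c\varepsilon}.$$

The infimum of the right side is $b+2\sqrt{c\varepsilon}=f'_\varepsilon(x;h)$. For all other $h$ we have $f'_\varepsilon(x;h)=\infty$. Hence $y\in\partial_\varepsilon f(x)$. □

PROPOSITION 2. *Let $f$ be finite and continuous. Suppose that for each $x$ there is $y\in\partial f(x)$ such that, for all $h$,*

$$f(x+h)-f(x)-\langle h,y\rangle>\varepsilon\ \Longrightarrow\ f'_\varepsilon(x;h)\ge\langle h,y\rangle+2\varepsilon.\tag{7}$$

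*Then $\partial_\varepsilon f$ is maximal. Moreover, a pair $(x,y)\in\partial f$ satisfies (7) if, for each $u$ with $F(u,y)=\varepsilon$, some $v\in\partial f(u)$ has $\langle u-x,v-y\rangle=2\varepsilon$.*

*Proof.* Let $w\notin\partial_\varepsilon f(x)$. There is $h$ with $\langle h,w\rangle>f'_\varepsilon(x;h)\ge\langle h,y\rangle$, and we may scale it so that

$$f'_\varepsilon(x;h)<\langle h,y\rangle+2\varepsilon<\langle h,w\rangle.$$

By (7), $(x+h,y)\in\partial_\varepsilon f$, and this pair solves (4) for $(x,w)$.

For the second statement, let $F(x+h,y)>\varepsilon$. Choose $t\in(0,1)$ so that $u=x+th$ has $F(u,y)=\varepsilon$, and take the corresponding $v$. Then $F(x,v)=\varepsilon$ by (3). Thus $f'_\varepsilon(x;h)\ge\langle h,v\rangle=\langle h,y\rangle+2\varepsilon/t$. □

PROPOSITION 3. *Let $X$ be a Banach space and let $\partial_\varepsilon f$ be maximal. Suppose that $x\in\operatorname{int}C$, $y\in\operatorname{int}C^*$ and $F(x,y)=\varepsilon$. Then there are bounded sequences $u_k\in X$, $v_k\in X^*$ with*

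$$F(u_k,y)\to0,\qquad F(x,v_k)\to0,\qquad F(u_k,v_k)\to\varepsilon.\tag{8}$$

*If $X$ is finite-dimensional, there are $u\in\partial f^*(y)$ and $v\in\partial f(x)$ with $F(u,v)=\varepsilon$, or equivalently*

$$\langle u-x,y-v\rangle=2\varepsilon.\tag{9}$$

*Proof.* Choose $a$ with $F(a,y)<\varepsilon$ and put $x_k=x+(x-a)/k$. For large $k$, convexity and continuity give $F(x_k,y)=\varepsilon+\delta_k$ with $0<\delta_k\to0$. Let $(u_k,v_k)$ solve (4) for $(x_k,y)$. By (3),

$$F(x_k,v_k)+F(u_k,y)+\bigl(\varepsilon-F(u_k,v_k)\bigr)<\delta_k.$$

The three terms are nonnegative, so each tends to zero. Both sequences are bounded by (5). We may therefore replace $x_k$ by $x$, which gives (8). By (3) again, $\langle u_k-x,y-v_k\rangle\to2\varepsilon$. In finite dimensions any cluster point $(u,v)$ is as required. □

It is known that the whole family $(\partial_\varepsilon f)_{\varepsilon\ge0}$ on a Banach space is maximal among the additive enlargements of $\partial f$. This is due to Svaiter [12]; see also [5]. Maximality with a variable error term has been studied in [1] for the Clarke–Rockafellar subdifferential. We have not found the question for a single $\partial_\varepsilon f$ in the literature. The following answer assumes no smoothness, strict convexity or coercivity.

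THEOREM 1. *Let $f$ be a proper lower semi-continuous convex function on a locally convex space, of finite rank $n\ge2$, and let $\varepsilon>0$. Then $\partial_\varepsilon f$ is maximal 2ε-monotone if and only if $f$ is quadratic.*

*Proof.* By Proposition 1 only necessity remains. We first reduce to $\mathbb R^n$.

We may assume $0\in C$ and $0\in C^*$. Then $f$ is invariant under translation by the closed subspace $N$. Write $L=N\oplus E$ and $g=f|_E$. Each functional on $E$ is the restriction of an element of $N^\perp$, and

$$\partial_\varepsilon f=\{(e+h,y): h\in N,\ y\in N^\perp,\ (e,y|_E)\in\partial_\varepsilon g\}.\tag{10}$$

This correspondence preserves pairings, so $\partial_\varepsilon g$ is maximal. The domains of $g$ and $g^*$ contain $0$ and span $E$ and $E^*$. It suffices to prove that $g$ is quadratic.

Thus we assume that $X=\mathbb R^n$ and that $C$ and $C^*$ have interior points. These hypotheses, and maximality, are symmetric in $f$ and $f^*$.

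*Step 1. The sets $C$ and $C^*$ are open.* Suppose that $c\in C$ is a boundary point, with outer normal $\nu\ne0$. At a point $x$ of differentiability,

$$F(c,\nabla f(x))\le f(c)-2f(x)+f(2x-c).$$

The right side tends to zero as $x\to c$ along a segment from $\operatorname{int}C$, and it is continuous wherever $x$ and $2x-c$ are interior points. Since differentiability points are dense, we can fix $x\in\operatorname{int}C$ and $v=\nabla f(x)$ with $F(c,v)<\varepsilon$. Put $d=\langle c-x,\nu\rangle>0$.

Fix $w\in\operatorname{int}C^*$ and let $v_s=v+s(w-v)$. For small $s>0$ we have $v_s\in\operatorname{int}C^*$ and $F(x,v_s)<\varepsilon$. Since $f^*(\cdot+t\nu)\le f^*+t\langle c,\nu\rangle$ for $t\ge0$, the ray $v_s+t\nu$ stays in $\operatorname{int}C^*$. By (3),

$$td\le F(x,v_s+t\nu)+F(c,v_s).$$

Hence for some $t>0$ the point $y=v_s+t\nu$ has $F(x,y)=\varepsilon$, and then $td\le\varepsilon+F(c,v_s)$. Proposition 3 gives $u\in C$ with $F(u,v)=\varepsilon$ and, using (3) once more,

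$$2\varepsilon=t\langle u-x,\nu\rangle+s\langle u-x,w-v\rangle\le\varepsilon+F(c,v_s)+s\bigl(F(x,w)+\varepsilon\bigr).$$

Letting $s\to0$ gives $F(c,v)\ge\varepsilon$, a contradiction. So $C$ is open, and by symmetry so is $C^*$.

It follows that $F$ is continuous on $C\times C^*$. For $y\in C^*$ the set $K(y)=\{x:F(x,y)\le\varepsilon\}$ is a compact convex body in $C$. Its interior contains $\partial f^*(y)$, and its boundary is

$$\Sigma(y)=\{x:F(x,y)=\varepsilon\}.$$

If $x\in\Sigma(y)$ and $v\in\partial f(x)$, then $v-y$ is a nonzero outer normal to $K(y)$ at $x$. The bodies $\partial_\varepsilon f(x)$ have the dual properties.

*Step 2. The functions $f$ and $f^*$ are differentiable on their domains.* Call $u$ a *limiting gradient* of $f^*$ at $y$ if $u=\lim\nabla f^*(y_k)$ for some $y_k\to y$. The set $\partial f^*(y)$ is the closed convex hull of these points [10, Theorem 25.6]. When $F(x,y)=\varepsilon$, we can sharpen Proposition 3 in two ways.

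(a) *For each limiting gradient $u$ of $f^*$ at $y$, (9) holds for some $v\in\partial f(x)$.* Indeed, $F(\cdot,y)-\varepsilon$ takes both signs in every ball about $x$. So there are $x_k\in\Sigma(y_k)$ with $x_k\to x$. Apply Proposition 3 to $(x_k,y_k)$ and pass to the limit.

(b) *If $f^*$ is differentiable at $y$, then (9) holds for $u=\nabla f^*(y)$ and every $v\in\partial f(x)$.* For limiting gradients $v$ this is the dual of (a), and (9) is affine in $v$.

We now show that $\partial f^*(y)$ is a singleton for any given $y\in C^*$. We may take $y=0$. Let $x\in\Sigma(0)$ be a point where $K(0)$ has a unique outer unit normal $\nu$. We claim that there are sequences with

$$x_k\to x,\quad y_k\to0,\quad x_k\in\Sigma(0)\cap\Sigma(y_k),\quad f^*\text{ differentiable at }y_k.\tag{11}$$

Fix $a\in\partial f^*(0)$ and a small connected neighbourhood $U$ of $x$ in $\Sigma(0)$. Since $n\ge2$, some $x'\in U$ lies off the line through $a$ and $x$. Suppose that $F(x,\cdot)-\varepsilon$ and $F(x',\cdot)-\varepsilon$ never have strictly opposite signs in some ball about $0$. Then the bodies $\partial_\varepsilon f(x)$ and $\partial_\varepsilon f(x')$ coincide near $0$. Their common boundary there lies in

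$$\{w:F(x,w)=F(x',w)\}=(x-x')^\perp.$$

Every normal to $\partial_\varepsilon f(x)$ at $0$ is then parallel to $x-x'$. But $a-x$ is such a normal, contrary to the choice of $x'$.

So the open set on which the two signs are opposite has $0$ in its closure. It contains differentiability points $w$ of $f^*$ arbitrarily near $0$. For each of them $\Sigma(w)$ meets $U$, because $U$ is connected. Shrinking $U$ proves (11).

Pass to a subsequence so that $\nabla f^*(y_k)\to u_0$. Let $u$ be any limiting gradient of $f^*$ at $0$. By (a) at $(x_k,0)$, and then (b) at $(x_k,y_k)$, there are $v_k\in\partial f(x_k)$ with

$$\langle u-x_k,-v_k\rangle=2\varepsilon=\langle\nabla f^*(y_k)-x_k,\,y_k-v_k\rangle.$$

The $v_k$ are bounded. Any cluster point lies in $\partial f(x)$ and so is a positive multiple of $\nu$. Hence $\langle u-u_0,\nu\rangle=0$, and $\langle\cdot,\nu\rangle$ is constant on $\partial f^*(0)$.

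The bounded set $K(0)$ is the intersection of its supporting half-spaces at points with a unique normal [10, Theorem 18.8]. These normals therefore span $\mathbb R^n$, and $\partial f^*(0)$ is a singleton. The same argument applies to $f$.

Thus $\nabla f$ is a homeomorphism of $C$ onto $C^*$. In terms of the *Bregman distance* $D(u,x)=F(u,\nabla f(x))$, Proposition 3 now says that

$$D(u,x)=\varepsilon\iff D(x,u)=\varepsilon\qquad(x,u\in C).\tag{12}$$

The set $S(x)=\Sigma(\nabla f(x))$ is a connected $C^1$ hypersurface. For $u\in S(x)$ we write

$$a=u-x,\qquad b=\nabla f(u)-\nabla f(x).$$

Then $b$ is normal to $S(x)$ at $u$, and $\langle a,b\rangle=2\varepsilon$.

*Step 3. Each $S(x)$ is an ellipsoid centred at $x$.* Let $J=(I+\nabla f)^{-1}$ be Moreau's proximal map of $\mathbb R^n$ onto $C$. It is nonexpansive and is the gradient of a convex function [10, §31]. So at almost every $p$ it has a symmetric derivative $P$ with $0\le P\le I$.

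The points $p$ at which also $P\ne0,I$ are dense. Otherwise the derivative is $\lambda I$ almost everywhere on some ball, where $\lambda$ takes values in $\{0,1\}$. Given $i$, choose $j\ne i$. In the sense of distributions,

$$\partial_i\lambda=\partial_i\partial_jJ_j=\partial_j\partial_iJ_j=0.$$

Then $\lambda$ is constant, so $J$ or $I-J=\nabla f\circ J$ is constant on the ball. This is impossible, since both maps are injective.

Fix such a $p$, put $x=Jp$, and let $u\in S(x)$. By (12), the continuous functions

$$q\mapsto F(Jq,\nabla f(u)),\qquad q\mapsto F(u,q-Jq)$$

take the value $\varepsilon$ on the same set, which contains $p$. Their gradients at $p$ are $-Pb$ and $-(I-P)a$. It follows that

$$Pb\ \text{ and }\ (I-P)a\ \text{ are linearly dependent}.\tag{13}$$

Indeed, otherwise there are directions $e_1,e_2$ along which the first function has derivatives $0,1$ and the second $1,0$. For small $t>0$, the first function would take the value $\varepsilon$ on the segment $\{p+te_1+se_2:|s|\le t\}$, while the second would exceed $\varepsilon$ on all of it.

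Suppose that $Pe=e$ with $e\ne0$. Scale $e$ so that $x+e\in S(x)$. For $u\in S(x)$ near $x+e$ we have $\langle e,Pb\rangle=\langle e,b\rangle>0$, whereas $\langle e,(I-P)a\rangle=0$. So (13) forces $(I-P)a=0$. These vectors $a$ span $\mathbb R^n$, and we get $P=I$, which was excluded.

By (12), $\nabla f$ maps $S(x)$ homeomorphically onto the boundary of $\partial_\varepsilon f(x)$, which surrounds $\nabla f(x)$. The same argument, with $a,b$ exchanged and $P,I-P$ exchanged, therefore shows that $P$ is invertible.

Thus $H=P^{-1}(I-P)$ is positive definite, and by (13) the vector $Ha$ is normal to $S(x)$ at $u$. Hence $\langle a,Ha\rangle$ is constant on $S(x)$. This proves the assertion for a dense set of $x\in C$. The squared gauge of $K(\nabla f(x))-x$ depends continuously on $x$, and a pointwise limit of quadratic forms is a quadratic form. So the assertion holds for all $x\in C$.

*Step 4. The function $f$ is quadratic.* Write $S(x)=\{x+a:\langle a,M_xa\rangle=2\varepsilon\}$ with $M_x$ positive definite, and put

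$$Q_x(x+h)=f(x)+\langle h,\nabla f(x)\rangle+\tfrac12\langle h,M_xh\rangle.$$

On $S(x)$ the normals $b$ and $M_xa$ both pair with $a$ to give $2\varepsilon$, so they are equal. Therefore $f-Q_x$ and its gradient vanish on $S(x)\cup\{x\}$.

Let $u\in S(x)$, so that $x\in S(u)$. Then $Q_x-Q_u$ and its gradient vanish at $x$, at $u$, and on $S(x)\cap S(u)$. Let $\Pi$ be any two-dimensional plane through $x$ and $u$. On the ellipse $S(x)\cap\Pi$ the function $D(\cdot,u)$ is $0$ at $u$ and, by convexity, at least $2\varepsilon$ at $2x-u$. So $\Pi$ contains a point of $S(x)\cap S(u)$ off the line through $x$ and $u$. The affine map $\nabla(Q_x-Q_u)$ therefore vanishes on $\Pi$. These planes cover $\mathbb R^n$, so $Q_u=Q_x$.

By induction, every point $x+a_1+\dots+a_m$ with $a_i\in S(x)-x$ lies in $C$, and $f=Q_x$ there. Since $n\ge2$, every point of $\mathbb R^n$ has this form. □

REMARK. Condition (12) implies that the epigraph of $f$, lit from the point $(x,f(x)-\varepsilon)$, has its shadow boundary in a hyperplane. Burton [6] characterized ellipsoids by flat shadow boundaries from all nearby light sources; see [7] for related results. Here the sources fill only a hypersurface, but (12) also specifies the hyperplane. We have not used those results.

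In infinite dimensions the sequences in (8) need not converge. It is enough, however, to control one of them.

THEOREM 2. *Let $X$ be a Banach space of dimension at least two which is either Asplund, or separable with the Radon–Nikodým property. Let $f$ be lower semi-continuous and convex, with $f$ and $f^*$ everywhere finite, and let $\varepsilon>0$. Then $\partial_\varepsilon f$ is maximal 2ε-monotone if and only if $f$ is quadratic. In that case $X$ is isomorphic to a Hilbert space.*

*Proof.* We use the following facts from [9]. In the first case $f$ is Fréchet differentiable on a dense set. In the second, $f$ is Gâteaux differentiable on a dense set, and the functionals which strongly expose a given nonempty bounded closed convex set are dense in $X^*$.

Let $\partial_\varepsilon f$ be maximal, and let $x$ be such a point of differentiability. We show that $(x,\nabla f(x))$ satisfies (7). Normalize so that $x=0$, $f(0)=0$ and $\nabla f(0)=0$. Put

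$$K=\{u:f(u)\le\varepsilon\},\qquad B=\{h:f'_\varepsilon(0;h)\le1\}.$$

The set $B$ is the polar in $X$ of $\{f^*\le\varepsilon\}$. Both $K$ and $B$ are closed, convex and bounded, since $f^*$ is continuous. It suffices to prove that $2\varepsilon B\subset K$.

If this fails, the functionals $y$ with

$$\sup_K y<2\varepsilon\sup_B y\tag{14}$$

form a nonempty open cone. Choose one with $\sup_By=1$, and in the second case choose it to expose $B$ strongly. By the bipolar theorem $y$ is a boundary point of $\{f^*\le\varepsilon\}$, so $F(0,y)=f^*(y)=\varepsilon$. Take $u_k,v_k$ as in (8). Then $f^*(v_k)\to0$ and

$$\langle u_k,y\rangle-f(u_k)\to\varepsilon.\tag{15}$$

In particular $f(u_k)$ is bounded.

We have $\langle h,v_k\rangle\le(f(th)+f^*(v_k))/t$ for all $h$ and all $t>0$. So $v_k\to0$, in norm in the first case and weak-star in the second. By (2) and (15), the points $u_k/(f(u_k)+\varepsilon)$ lie in $B$ and form a maximizing sequence for $y$. In the second case they therefore converge in norm. In both cases it follows that $\langle u_k,v_k\rangle\to0$.

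Now $F(u_k,v_k)\to\varepsilon$ gives $f(u_k)\to\varepsilon$, and (15) gives $\langle u_k,y\rangle\to2\varepsilon$. For $0<\theta<1$ the points $\theta u_k$ eventually lie in $K$. Hence $\sup_Ky\ge2\varepsilon$, contrary to (14).

Next let $x$ be arbitrary. Choose points of differentiability $x_k\to x$ and a weak-star cluster point $y\in\partial f(x)$ of the bounded sequence $\nabla f(x_k)$. By (2), $f'_\varepsilon(\cdot\,;h)$ is upper semi-continuous. Hence (7) passes to the limit and holds for $(x,y)$.

Condition (7) is inherited by the restriction of $f$ to any finite-dimensional subspace $E$. By Proposition 2, $\partial_\varepsilon(f|_E)$ is maximal. Since $f|_E$ and its conjugate are finite, its rank is $\dim E$. Theorem 1, applied to each $E$ of dimension at least two, shows that $f$ is quadratic.

Finally, $f(h)+f(-h)-2f(0)$ is then a continuous quadratic form with bounded sublevel sets. Its square root is an equivalent Hilbert norm. The converse implication is Proposition 1. □

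We turn to the two ranks which Theorem 1 leaves out. The analytic example below is an analogue, for the indefinite form $xy$, of Wegner's floating bodies [14] and of the bicycle curves in [3]. The example in infinite rank uses the small-support argument behind the Daugavet property of $L_1$ [8].

THEOREM 3. (a) *For $f(x)=\int_0^x\lfloor t\rfloor\,dt$ on $\mathbb R$, the relation $\partial_\varepsilon f$ is maximal whenever $\varepsilon=m(m+1)/2$ with $m$ a positive integer.*

(b) *For each $\varepsilon>0$ there is a non-quadratic real-analytic $f$ on $\mathbb R$, with $f''$ between two positive constants, such that $\partial_\varepsilon f$ is maximal.*

(c) *Let $X$ be a Banach space and $T:X\to L_1[0,1]$ a bounded linear operator with dense range. Then $f(x)=\frac12\|Tx\|_1^2$ is not quadratic, and $\partial_\varepsilon f$ is maximal for every $\varepsilon>0$. Such a $T$ exists whenever $X$ is infinite-dimensional.*

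*Proof.* (a) We use Proposition 2. Since $f(x+1)=f(x)+x$, we may take $0\le x<1$ and $y=0$. The solutions of $F(u,0)=\varepsilon$ are $u=m+1$ and $u=-m$. The number $v=m(m+1)/(u-x)$ lies in $[m,m+1]$ in the first case and in $[-m-1,-m]$ in the second. In both cases $v\in\partial f(u)$, as required.

(b) Let $\psi''=-\sinh\psi$, with $\psi(0)=0$ and $\psi'(0)=1$. This solution is odd, analytic and periodic. If $\omega$ is its first positive zero, then $\psi(s+\omega)=-\psi(s)$. Define $f$, up to a constant, by

$$\xi(s)=\int_0^se^{-\psi},\qquad\eta(s)=\int_0^se^{\psi},\qquad f'(\xi(s))=\eta(s).$$

Then $f''(\xi(s))=e^{2\psi(s)}$ is nonconstant and lies between positive constants.

The function $\psi'(\sigma)\int_0^\sigma\cosh\psi-\sinh\psi(\sigma)$ is negative at $\omega$ and positive at $2\omega$. Fix a zero $\sigma$ between them and put $\ell=\int_0^\sigma\cosh\psi$. Consider the Bäcklund system

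$$\alpha'=\ell^{-1}\sinh\beta,\qquad\beta'=-\ell\sinh\alpha,\qquad\alpha(0)=0,\quad\beta(0)=\psi(\sigma).$$

Differentiation gives $(\alpha\pm\beta)''=-\sinh(\alpha\pm\beta)$. By the choice of $\sigma$, the initial data of $\alpha\pm\beta$ are those of $\psi(\cdot\pm\sigma)$. Hence $\alpha(s)\pm\beta(s)=\psi(s\pm\sigma)$ for all $s$. Consequently

$$\xi(s+\sigma)-\xi(s-\sigma)=2\ell e^{-\alpha(s)},\qquad\eta(s+\sigma)-\eta(s-\sigma)=2\ell e^{\alpha(s)},\tag{16}$$

since in each equation the two sides have the same derivative and agree at $0$. Put

$$A_\pm(s)=F\bigl(\xi(s\mp\sigma),\eta(s\pm\sigma)\bigr)=\iint_{s-\sigma<r<t<s+\sigma}e^{\pm(\psi(t)-\psi(r))}\,dr\,dt.$$

By (3) and (16), $A_++A_-=4\ell^2$. Also

$$A_+'=-2\ell e^{\alpha}e^{-(\alpha-\beta)}+2\ell e^{-\alpha}e^{\alpha+\beta}=0.$$

Since $A_-(s)=A_+(s+\omega)$, both functions equal $2\ell^2$.

Take $\varepsilon=2\ell^2$ and $(x,y)=(\xi(s),\eta(s))$. The two solutions of $F(u,y)=\varepsilon$ are $u=\xi(s\pm2\sigma)$, and (16) gives $(u-x)(f'(u)-y)=2\varepsilon$ for both. So Proposition 2 applies. Other values of $\varepsilon$ are reached by using $\partial_{c\varepsilon}(cf)(x)=c\,\partial_\varepsilon f(x)$ for $c>0$.

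(c) First let $X=L_1$ and $T=I$. Given $\gamma=F(x,y)>\varepsilon$, we solve (4) with both inequalities strict. Put $r=\|x\|_1$, $s=\|y\|_\infty$ and $m=\frac12(r-s)^2$. Then $m\le\gamma\le\frac12(r+s)^2$.

Choose sets $E_k$ of positive measure, with $|E_k|\to0$, on which $|y|>s-1/k$. Fix $c\in[-1,1]$ and set $\operatorname{sgn}0=1$. Let $e_k=|E_k|^{-1}1_{E_k}\operatorname{sgn}y$. Let $e_k^*$ equal $c\operatorname{sgn}y$ on $E_k$ and $\operatorname{sgn}x$ elsewhere. For large $k$ these are unit vectors, and

$$\langle e_k,e_k^*\rangle=c,\qquad\langle e_k,y\rangle\to s,\qquad\langle x,e_k^*\rangle\to r.$$

For $r',s'\ge0$ the pair $(u_k,v_k)=(r'e_k,s'e_k^*)$ has $F(u_k,v_k)=\gamma'$, where $\gamma'=\frac12r'^2+\frac12s'^2-cr's'$. By (3),

$$\langle u_k-x,y-v_k\rangle\to\gamma+\gamma'-\tfrac12(r'-s)^2-\tfrac12(s'-r)^2.\tag{17}$$

If $m<\varepsilon$, take $r'=s$ and $s'=r$. As $c$ varies, $\gamma'$ covers $[m,\frac12(r+s)^2]$. Choosing $\gamma'$ slightly below $\varepsilon$ makes the limit in (17) exceed $2\varepsilon$.

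If $m\ge\varepsilon$, take $c=1$ and choose $r',s'$ with $r'+s'=r+s$ and $r'-s'=\theta(s-r)$, where $0\le\theta\le1$. Then $\gamma'=\theta^2m$, and the limit in (17) is $\gamma-m+\frac12m(1+\theta)^2$. At $\theta=\sqrt{\varepsilon/m}$ this equals

$$\gamma-m+\tfrac12\bigl(\sqrt m+\sqrt\varepsilon\bigr)^2,$$

which exceeds $2\varepsilon$ because $\gamma\ge m\ge\varepsilon$ and $\gamma>\varepsilon$. A slightly smaller $\theta$ gives both strict inequalities.

Now let $T$ be general and let $(x,w)\notin\partial_\varepsilon f$. If $w$ is unbounded on $\{f\le\varepsilon\}$, then (4) has a solution with $v=0$. Otherwise $w=T^*y$ for some $y\in L_\infty$. Since $T$ has dense range, $f^*(T^*v)=\frac12\|v\|_\infty^2$ for all $v\in L_\infty$. The case already treated gives a strict solution $(u,v)$ of (4) for $(Tx,y)$. If $Tu'$ is close enough to $u$, then $(u',T^*v)$ solves (4) for $(x,w)$.

If $f$ were quadratic, the norm of $L_1$ would satisfy the parallelogram law on a dense subspace, which is false. Finally, an infinite-dimensional $X$ has a biorthogonal sequence $(x_k,y_k)$ with $\|y_k\|=1$. Take $Tx=\sum2^{-k}\langle x,y_k\rangle\varphi_k$, with $(\varphi_k)$ dense in the unit sphere of $L_1$. □

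Thus non-quadratic functions with a maximal ε-subdifferential occur in rank one, in infinite rank, and in no other rank. We do not classify them. In (c), the choice $X=L_1$, $T=I$ shows that the hypothesis on $X$ in Theorem 2 cannot be dropped. The choice $X=\ell_2$ shows the same for the finiteness of $f^*$.

One might hope to recover maximality by adapting the constant 2ε to the function. In the setting of Theorem 1 this is not possible.

COROLLARY 1. *Let $f$ have finite rank $n\ge2$, and let $\varepsilon>0$ and $\delta\ge0$. Then $\partial_\varepsilon f$ is a maximal δ-monotone relation if and only if $\delta=2\varepsilon$ and $f$ is quadratic.*

*Proof.* By Theorem 1 we need only exclude $\delta\ne2\varepsilon$. By (10) and a translation, we may assume that $X=\mathbb R^n$, $0\in\operatorname{int}C$ and $\operatorname{int}C^*\ne\emptyset$. Let

$$Z=\{(h,y,v):y\in\partial f(h),\ v\in\partial f(-h),\ \langle h,y-v\rangle=\varepsilon\}.$$

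On $Z$ we have $F(-h,y)+F(h,v)=2\varepsilon$, by (3).

For a unit vector $e$, the even convex function $\phi(t)=f(te)+f(-te)$ is nonconstant, since $f$ is affine on no line. So $\phi(t)-\varepsilon\log t$ has a unique minimizer $t>0$, characterized by $\varepsilon/t\in\partial\phi(t)$. The sum and chain rules apply because $0\in\operatorname{int}C$. They show that the part $Z_e$ of $Z$ on which $h/\|h\|=e$ is nonempty and convex.

The closed set $Z$ is compact. Indeed $y$ and $v$ lie in $\partial_\varepsilon f(0)$, by convexity of $F$ in its first variable. Also $h$ lies in the closed convex set $\{f(h)+f(-h)\le2f(0)+\varepsilon\}$, which contains $0$ but no ray from $0$.

The closed subsets $\{F(-h,y)\le\varepsilon\}$ and $\{F(h,v)\le\varepsilon\}$ cover $Z$ and are exchanged by $(h,y,v)\mapsto(-h,v,y)$. If they were disjoint, each $Z_e$ would lie in just one of them. Their images under $h/\|h\|$ would then disconnect the sphere. So some element of $Z$ satisfies

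$$F(-h,y)=F(h,v)=\varepsilon,\qquad\langle2h,y-v\rangle=2\varepsilon.\tag{18}$$

Hence $\partial_\varepsilon f$ is not δ-monotone when $\delta<2\varepsilon$.

When $\delta>2\varepsilon$, apply (18) with $\delta-\varepsilon$ in place of $\varepsilon$. This gives a pair at which $F=\delta-\varepsilon>\varepsilon$. By (3) it can be added to $\partial_\varepsilon f$ without losing δ-monotonicity. □

A Bregman distance which is symmetric at all pairs of points comes from a quadratic function; this observation of Iusem is recorded in [2]. In rank at least two a single level suffices. The function constructed for Theorem 3(b) shows that it does not suffice on the line.

COROLLARY 2. *Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable, of rank at least two. Suppose that, for one $\varepsilon>0$, $D(u,x)=\varepsilon$ implies $D(x,u)=\varepsilon$. Then $f$ is a quadratic polynomial.*

*Proof.* If $D(u,x)=\varepsilon$, then $\langle u-x,\nabla f(u)-\nabla f(x)\rangle=D(u,x)+D(x,u)=2\varepsilon$. So $\partial_\varepsilon f$ is maximal by Proposition 2, and Theorem 1 applies. □
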